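# SHORT PROOFS FOR FOUR CLASSES OF FACETS OF LOW-CONNECTIVITY NETWORK POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grötschel, Monma, and Stoer showed that partition, node-partition, lifted two-cover, and comb inequalities are valid for the edge or node version of the low-connectivity network design problem, and that they define facets under suitable connectivity or completeness conditions. This paper gives shorter proofs. One counting lemma yields validity for all four classes, and the facet proofs use exchanges of single edges. The partition, node-partition, and comb theorems are obtained at full strength. The published two-cover facet theorems fail in two situations, for which counterexamples are given. They are proved here for teeth that end in distinct parts of the handle and, unless the shrunk handle is complete, a three-edge-connected exterior.

**Key words.** survivable networks, facets, ear decompositions, polyhedral combinatorics

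**AMS subject classifications.** 05C40, 90C27, 90C57

## 1. Introduction.

A communication network should keep its important offices in contact when one link or one switch fails. Other offices need only be connected, and some may be left out. Cutting plane methods for designing such networks depend on strong linear inequalities. The main result of Grötschel, Monma, and Stoer [GMS] supplies four classes of them. The purpose of this paper is to simplify its proof.

Let $G=(V,E)$ be a loopless graph, possibly with parallel edges, in which each node $v$ has a **type** $r_v\in\{0,1,2\}$. For $W\subseteq V$, let $r(W)$ be the largest type in $W$, let $E(W)$ be the edge set of the induced subgraph $G[W]$, and let $\delta(W)$ be the set of edges leaving $W$. We write $a(F)=\sum_{e\in F}a_e$. A single node counts as $k$-edge-connected for every $k$. A graph is **hypomatchable** if deleting any one node leaves a graph with a perfect matching. Such a graph is connected.

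Given $Z\subseteq V$, call $F\subseteq E$ **feasible** if, in $(V,F)$,

- all nodes of positive type lie in one component, and
- no two nodes of type 2 can be separated by deleting an edge or a third node that belongs to $Z$.

The convex hull of the incidence vectors of the feasible sets is $\mathrm{2CON}(G;Z;r)$. It is called $\mathrm{2ECON}(G;r)$ for $Z=\emptyset$ and $\mathrm{2NCON}(G;r)$ for $Z=V$. An inequality valid for some $Z$ is therefore valid for 2NCON. For $Z=\emptyset$, feasibility means that each cut $\delta(X)$ contains at least $\min\{r(X),r(V\setminus X)\}$ edges of $F$.

In statements about facets we assume that the polytope is full-dimensional, that is, that $E-e$ is feasible for every edge $e$. This follows from the standing assumptions (1.2) of [GMS].

The result to be proved is spread over §§5–8 of [GMS]. The table locates its parts, whose hypotheses are stated in full below.

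| Class | Facets of | Main hypotheses for a facet | In [GMS] | Here |
|---|---|---|---|---|
| partition | 2ECON | connectivity conditions; a cycle on the shrunk nodes of type 2 | 5.3, 5.5 | 3.2, 3.3 |
| node-partition | 2NCON | connectivity of the parts and the shrunk graph | 6.2, 6.3 | 4.1, 4.2 |
| lifted two-cover | 2ECON | complete or hypomatchable handle; connectivity of the parts | 7.5, 7.6, 7.9(a) | 5.2, 6.1 |
| comb | 2NCON | all types 2; distinct special nodes; exactly the edges of coefficient at most 1 | 8.2, 8.3 | 5.4, 6.2 |

Theorems 7.6 and 7.9(a) of [GMS] cannot be proved as printed. Theorem 6.1 contains the two corrections named in the abstract, and Remark 6.4 shows that neither can simply be dropped. No hypothesis is added elsewhere. The results of [GMS] on the basic constraints, its side remarks, and its supplementary necessary conditions (5.7, 6.5, 7.9(b)) are not treated.

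Several related studies should be mentioned. When all types are 2, the lifted two-cover inequalities were also found by Mahjoub [M]. Barahona and Mahjoub [BM] use them to describe the polytopes of Halin graphs, and Mahjoub and Pesneau [MP] study a Steiner generalization. Magnanti and Raghavan [MR] take a different route to strong formulations, by directing the problem. See also the monograph [S] and the survey [KM]. I know of no simpler treatment of the four classes in this generality than that of [GMS], and comparisons are made with it.

Some ingredients below come from [GMS]: the view of a solution as a two-connected part with trees attached, the sums that are halved in §5, the use of trees, cycles, and matchings to build tight solutions, and the application of Tutte's theorem. Ears go back to Whitney [W] and Robbins [R]. The simplification comes from two changes. For validity, nodes outside the two-connected part are paid for all at once, so no lifting theorem for nodes of type 1 is needed. For facets, a chosen node is attached last, so its last edge can be varied and no earlier facet theorem is needed.

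Section 2 contains the tools. Partition and node-partition inequalities are treated in §§3 and 4, and the other two classes together in §§5 and 6.

## 2. Counting and expanding.

To **shrink** a set $W\subseteq V\setminus Z$ is to contract it to one node of type $r(W)$, retaining parallel edges. Paths become walks, so feasible sets stay feasible and full dimension is preserved. An inequality on the shrunk graph is **expanded** to $G$ by giving coefficient 0 to the edges inside the shrunk sets. Hence the expansion of a valid inequality is valid.

In a connected graph with a nonempty node set $R$, assign to each node outside $R$ the first edge of a shortest path to $R$. Different nodes receive different edges. In particular:

**(2.1)** *In a connected graph, every proper subset $S$ of the nodes meets at least $|S|$ edges.*

**LEMMA 2.2.** *Suppose that at least two nodes have type 2. Let $U$ be a set of nodes of positive type, and let $a\ge0$ satisfy $a_e\ge1$ whenever $e$ meets a node of type 1 in $U$. Every feasible set $F$ contains a connected subgraph $N$ that includes all nodes of type 2, has no bridge and no articulation node in $Z$, and satisfies*

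$$a(F)-|U|\ \ge\ a(N)-|U\cap V(N)|.$$

*Proof.* Start with the component of $(V,F)$ that contains the nodes of positive type. If it has a bridge, or an articulation node in $Z$, then this edge or node cuts off a component without nodes of type 2. Discard that component. No path between two remaining nodes enters it, so the rest is connected, and still no edge or node of $Z$ separates two nodes of type 2. Repeating this step gives $N$.

The nodes of $U\setminus V(N)$ have type 1. The assignment above, with $R=V(N)$, gives them distinct edges of $F$ outside $N$, each of coefficient at least 1. □

We call $N$ a **core** of $F$. All its degrees $d_N(v)$ are at least 2. To prove $a(F)\ge|U|-k$, it suffices to prove $a(N)\ge|U\cap V(N)|-k$.

Now let $a^Tx\ge\alpha$ be valid. We call $a(F)$ the **cost** of $F$, and a feasible set of cost $\alpha$ **tight**. The inequality defines a facet if tight sets exist and every vector $b$ for which $b(F)$ is constant on the tight sets is a multiple of $a$. Throughout, $b$ denotes such a vector.

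An edge is **free** if its coefficient is 0 and a **unit edge** if it is 1. We use two observations.

**(2.3)** A free edge $e$ is **avoidable** if some tight set omits it. Adding $e$ to that set shows that $b_e=0$.

**(2.4)** A node is **loose** if, for any two unit edges $e,f$ at it, there is a set $F$ containing neither such that $F+e$ and $F+f$ are tight. Then $b_e=b_f$. So if a set of loose nodes is connected by unit edges, $b$ is constant on all unit edges meeting that set.

**LEMMA 2.5.** *Let $\hat G$ arise by shrinking disjoint sets that induce two-edge-connected subgraphs, and consider a facet-defining inequality for $\mathrm{2ECON}(\hat G;r)$. Call the edges inside the shrunk sets inner edges.*

(a) *A tight set of $\hat G$ together with all inner edges is a tight set $F$ of $G$. The expanded inequality defines a facet of $\mathrm{2ECON}(G;r)$ if all inner edges are avoidable.*

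(b) *An edge $e$ inside a shrunk set $W$ is avoidable if $G[W]$ is three-edge-connected, or if some such $F$ connects all nodes of type 2 without using $E(W)$.*

*Proof.* (a) A cut that splits no shrunk set is a cut of $\hat G$ with the same requirement. Every other cut contains two inner edges. Thus $F$ is tight. If $b$ vanishes on the inner edges, its restriction to $\hat G$ is constant on the tight sets there, and so $b$ is a multiple of $a$.

(b) Deleting $e$ from $F$ affects only cuts that split $W$. In the first case such a cut keeps two edges of $E(W)$. In the second it keeps one, and if it separates nodes of type 2 it also contains an edge of $F\setminus E(W)$. □

## 3. Partition inequalities.

Let $W_1,\dots,W_p$ partition $V$, with all $r(W_i)\ge1$, and shrink these sets to obtain $\hat G=(\hat V,\hat E)$. If only one node of $\hat G$ has type 2, give it type 1, which changes no requirement. Let $V_2$ be the set of nodes of type 2 in $\hat G$. The **partition inequality** is the expansion of

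$$x(\hat E)\ \ge\ \begin{cases}p&\text{if }V_2\ne\emptyset,\\ p-1&\text{otherwise.}\end{cases}\tag{3.1}$$

**THEOREM 3.2.** *The partition inequality is valid for $\mathrm{2ECON}(G;r)$.*

*Proof.* A feasible set of $\hat G$ is connected and spanning, so it has at least $p-1$ edges. If $V_2\neq\emptyset$, apply Lemma 2.2 with $U=\hat V$: a core has at least as many edges as nodes. □

**THEOREM 3.3.** *For $p\ge3$, the partition inequality defines a facet of $\mathrm{2ECON}(G;r)$ if*

(a) *$\hat G$ is two-node-connected;*

(b) *$\hat G-V_2$ is connected and contains a neighbor of every node of $V_2$;*

(c) *$V_2$ is empty or $\hat G[V_2]$ has a Hamiltonian cycle $C$;*

(d) *each $G[W_i]$ is $(r(W_i)+1)$-edge-connected.*

*Proof.* We first work in $\hat G$. Put $C=\emptyset$ if $V_2=\emptyset$. Let $v$ have type 1. By (a), $C$ extends to a connected spanning subgraph of $\hat G-v$ with no further cycle. Adding any edge at $v$ gives a tight set, so $v$ is loose. By (b) and (2.4), after subtracting a multiple of $a$ we may assume that $b$ vanishes outside $\hat E(V_2)$.

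Suppose $V_2\ne\emptyset$, and let $P$ be a Hamiltonian path of $\hat G[V_2]$. By (b) we can close $P$ to a cycle through nodes of type 1 and then attach the remaining nodes by trees. The result is tight, so $b(P)=b(C)$. Taking $P=C-e$ shows that $b$ vanishes on $C$. For any other edge $uv$ of $\hat G[V_2]$, orient $C$ and delete from $C+uv$ the edges of $C$ that leave $u$ and $v$. This gives a Hamiltonian path, so $b_{uv}=0$. Thus (3.1) defines a facet for $\hat G$.

Now apply Lemma 2.5. If $r(W_i)=2$, then $G[W_i]$ is three-edge-connected. If $r(W_i)=1$, a tight set containing $C$ and the inner edges connects the nodes of type 2 without using $E(W_i)$. □

## 4. Node-partition inequalities.

Let $z\in V$, and let $W_1,\dots,W_p$ partition $V\setminus\{z\}$. Suppose that all $r(W_i)\ge1$ and that at least two of these values are 2. Shrink each $W_i$ to a node $w_i$, obtaining $\hat G$. Set $a_e=0$ on the edges of $\hat G$ from $z$ to nodes of type 2, and $a_e=1$ on its other edges. The **node-partition inequality** is the expansion of $a^Tx\ge p-1$.

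**THEOREM 4.1.** *The node-partition inequality is valid for $\mathrm{2CON}(G;\{z\};r)$.*

*Proof.* Apply Lemma 2.2 in $\hat G$ with $U=\{w_1,\dots,w_p\}$. The graph $N-z$ is connected, so it has at least $|U\cap V(N)|-1$ edges, all of them unit edges. □

**THEOREM 4.2.** *The node-partition inequality defines a facet of $\mathrm{2NCON}(G;r)$ if*

(a) *$\hat G-z$ is two-node-connected;*

(b) *for $r(W_i)=2$, the graph $B_i=G[W_i\cup\{z\}]$ is two-node-connected and remains so after any one edge is deleted;*

(c) *for $r(W_i)=1$, the graph $G[W_i]$ is two-edge-connected.*

*Proof.* Fix $i$ and a spanning tree of $\hat G-z-w_i$. Let $F$ consist of this tree, an arbitrary unit edge $f$ leaving $W_i$, and all free edges with at most one exception. Its cost is $p-1$. We check that it is feasible.

By (b) and (c), $F$ induces a connected graph on every $W_j$, and so $(V,F)$ is connected. If $r(W_i)=2$, then $f$ does not end at $z$. Hence, whatever $r(W_i)$ is, deleting $z$ separates no two nodes of type 2. Deleting an edge or any other node leaves the part of $F$ in each $B_j$ connected. These parts share $z$ and contain all remaining nodes of type 2.

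So $F$ is tight. It follows that every free edge is avoidable and, on varying $f$, that $b$ is constant on the unit edges leaving $W_i$. Since $\hat G-z$ is connected, the constant does not depend on $i$. □

## 5. Lifted two-cover and comb inequalities.

Let $t\ge3$ be odd. Partition $V$ into sets $H_1,\dots,H_p$ with $r(H_i)\ge1$, whose union is the **handle**, and a nonempty **exterior** $O$. Let $T\subseteq\delta(O)$ consist of $t$ edges, the **teeth**, each ending in a set $H_i$ with $r(H_i)=2$. Shrink every $H_i$, and shrink $O$ to a node $z$, obtaining $\hat G=(\hat V,\hat E)$. The **lifted two-cover inequality** is the expansion of

$$x(\hat E\setminus T)\ \ge\ p-\lfloor t/2\rfloor.\tag{5.1}$$

**THEOREM 5.2.** *The lifted two-cover inequality is valid for $\mathrm{2ECON}(G;r)$.*

*Proof.* Apply Lemma 2.2 with $U=\hat V\setminus\{z\}$, and put $U'=U\cap V(N)$. Then $2a(N)+t\ge\sum_{v\in U'}d_N(v)\ge2|U'|$. Divide by 2 and round. □

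For a **comb**, partition $V$ into a handle $H$, possibly empty sets $I_1,\dots,I_t$, and an exterior $O$. All nodes of $U=V\setminus O$ must have positive type. Choose distinct nodes $h_1,\dots,h_t\in H$ of type 2, and call the other nodes of $H$ **plain**. Choose **special nodes** $z_1,\dots,z_t\in O$, which may coincide. The teeth are the sets $T_i=I_i\cup\{h_i,z_i\}$. Put

$$a_e=\begin{cases}0&\text{if $e$ lies inside $O$ or joins some $z_i$ to a node of type 2 in $T_i$,}\\ 2&\text{if $e$ joins some $I_i$ to $U\setminus T_i$,}\\ 1&\text{otherwise.}\end{cases}$$

The **special comb inequality** is

$$a^Tx\ \ge\ |U|-\lfloor t/2\rfloor.\tag{5.3}$$

This is (8.1) of [GMS] with its terms collected. General comb inequalities arise by expanding nodes of the handle.

**THEOREM 5.4.** *Comb inequalities are valid for $\mathrm{2CON}(G;\{z_1,\dots,z_t\};r)$.*

*Proof.* It suffices to treat (5.3). Apply Lemma 2.2, and let a prime denote intersection with $V(N)$. Let $m_i(S)$ be the number of edges of $N-z_i$ that meet $S$. This graph is connected and contains $h_1,\dots,h_t$. Hence (2.1) gives

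$$\sum_{v\in H'\text{ plain}}d_N(v)+\sum_{i=1}^t\Big(m_i(I_i')+m_i(I_i'\cup\{h_i\})\Big)\ \ge\ 2|U'|-t.$$

On the left, an edge inside $T_i$ is counted at most twice, and not at all if it meets $z_i$. Any other edge is counted at most once for each end in $H$ and at most twice for each end in $\bigcup_i I_i$. So each edge $e$ is counted at most $2a_e$ times. Divide by 2 and round. □

## 6. Facets from ears.

**THEOREM 6.1.** *Consider a lifted two-cover inequality whose teeth end in distinct sets $H_i$.*

(a) *Let each $G[H_i]$ be $(r(H_i)+1)$-edge-connected. The inequality defines a facet of $\mathrm{2ECON}(G;r)$ in each of the following cases:*

- (a₁) *$\hat G-z$ is complete and $G[O]$ is $\max\{2,r(O)+1\}$-edge-connected;*
- (a₂) *$p=t$, $\hat G-z$ is hypomatchable, and $G[O]$ is three-edge-connected.*

(b) *If $p=t$ and the inequality defines a facet of $\mathrm{2ECON}(G;r)$, then $\hat G-z$ is hypomatchable.*

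**THEOREM 6.2.** *Suppose that all nodes have type 2, that the special nodes are distinct, and that $G$ is obtained from the complete simple graph by deleting the edges of coefficient 2. Then (5.3) defines a facet of $\mathrm{2NCON}(G;r)$.*

One argument handles both the comb in $G$ and the inequality (5.1) in $\hat G$. In the two-cover case we temporarily regard $\hat G$ as the whole graph. We write $O=\{z\}$, $z_i=z$, $I_i=\emptyset$, and $H=U=\hat V\setminus\{z\}$, and we denote the teeth by $z_ih_i$. In both cases the right-hand side is $\alpha=|U|-\lfloor t/2\rfloor$.

"Two-connected" will refer to edges in the two-cover case and to nodes in the comb case. A two-connected spanning subgraph is feasible. An **ear** of a subgraph is a path whose ends lie in the subgraph and whose inner nodes do not. In the two-cover case the ends may coincide. Adding an ear preserves two-connectivity.

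**LEMMA 6.3.** *Assume the hypotheses of Theorem 6.1(a) or 6.2. If $X\subseteq U$ contains at most one of $h_1,\dots,h_t$, then there is a two-connected subgraph $F_X$ of cost $\alpha-|X|$ that contains exactly the nodes outside $X$.*

*Proof.* Choose a **spare index** $i$ such that $h_j\notin X$ for all $j\ne i$, and take a perfect matching of these $h_j$. Start with the graph induced on $O$, which is two-connected. For each matched pair $h_j,h_l$ add the ear $z_jh_jh_lz_l$. If there are plain nodes outside $X$, the handle is complete, and we insert them all between $h_j$ and $h_l$ in one of these ears. Each of these $\lfloor t/2\rfloor$ ears has two free end edges, so it costs one less than its number of inner nodes.

If $h_i\notin X$, add an ear $z_ih_ih_j$, where $h_j$ is any neighbor of $h_i$ among the matched nodes. For each $j$ and each $v\in I_j\setminus X$, add an ear $z_jvz_l$ with $l\ne j$. Each of these ears adds one node and costs 1. □

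Consequently, *any ear with inner node set $X$ and cost $|X|$ completes $F_X$ to a tight set.*

*Proof of Theorem 6.2, and of Theorem 6.1(a) for $\hat G$.* First, every node $v\in U$ is loose.

1. If $v\in I_i\cup\{h_i\}$, every unit edge $vu$ gives an ear $z_ivu$ that completes $F_{\{v\}}$.
2. If $v$ is plain, let $vu$ and $vu'$ be unit edges. Since $t\ge3$, there is an $i$ such that neither $u$ nor $u'$ equals $h_i$ or, in the comb case, $z_i$. Both $z_ih_ivu$ and $z_ih_ivu'$ complete $F_{\{h_i,v\}}$.

The set $U$ is connected by unit edges and meets all of them. By (2.4), $b$ is constant on the unit edges.

Second, every free edge is avoidable.

3. For $z_ih_i$, take a neighbor $h_j$ of $h_i$. Build $F_\emptyset$ with spare index $j$, using the ear $z_jh_jh_i$. Deleting $z_ih_i$ merges two ears into one, so the result is tight.
4. For $z_iv$ with $v\in I_i$, complete $F_{\{h_i,v\}}$ by $z_ih_ivz_j$, where $j\ne i$.
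5. An edge $e$ inside $O$ occurs only in the comb case. If $|O|\ge4$, then $G[O]-e$ is two-connected and can replace $G[O]$ in the construction. If $|O|=3$, then $e=z_jz_l$ for some $j,l$. Match $h_j$ with $h_l$. Their ear forms a cycle with $G[O]-e$, and the other ears are added to this cycle.

There are no other edges, so $b$ is a multiple of $a$. □

*Proof of Theorem 6.1(a) for $G$.* Let $O$ again denote the original exterior. By Lemma 2.5 it remains to avoid the inner edges of those shrunk sets that need not be three-edge-connected.

Suppose $r(H_i)=1$. The corresponding node $v$ of $\hat G$ is plain, and $F_{\{v\}}$ plus one edge at $v$ is tight. It connects the nodes of type 2 without passing through $v$, so Lemma 2.5(b) applies.

The other possibility is an edge $e\in E(O)$ in case (a₁) with $r(O)\le1$. Every bridge of $G[O]-e$ separates the ends of $e$, so its two-edge-connected components form a chain. Order the teeth by the position of their ends along this chain. Build $F_\emptyset$ so that the first and last teeth lie on the same ear, and add all inner edges except $e$. This ear, with its nodes expanded, forms a two-edge-connected graph with the section of the chain between its ends. That section contains the exterior ends of all teeth, so adding the other ears preserves two-edge-connectivity. The rest of the chain stays attached and has no node of type 2. Hence the set is tight. □

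The converse uses Tutte's theorem [T]: a graph with no perfect matching has a node set $S_0$ whose deletion leaves more than $|S_0|$ components of odd order.

*Proof of Theorem 6.1(b).* Put $K=\hat G-z$, and suppose that $K-v$ has no perfect matching. Its order is even, so Tutte's set $S_0$ leaves at least $|S_0|+2$ odd components. For $S=S_0\cup\{v\}$, the graph $K-S$ therefore has at least $|S|+1\ge2$ odd components.

Each node of $K$ has type 2 and only one tooth, so every feasible set contains a unit edge at it. Thus a component $Q$ of $K-S$ meets at least $\lceil|Q|/2\rceil$ unit edges of that set. No edge meets two components, and these bounds add up to at least $(p+1)/2=\alpha$. A tight set must attain every one of them. The face is therefore empty or satisfies two independent equations, and it is not a facet. □

*Remark 6.4.* The following examples explain the two differences between Theorem 6.1 and the statements in [GMS]. Both graphs are two-node-connected and three-edge-connected, as required there.

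(i) *Two teeth at one part.* Take $K_4$ on $u,v,w,z$, double the edge $uz$, and give all nodes type 2. Let the handle have parts $\{u\},\{v\},\{w\}$, and let the teeth be $vz$ and both edges $uz$. This is permitted in [GMS, Thm. 7.6]. The inequality reads $x(\delta(w))+x_{uv}\ge2$. It is the sum of a cut inequality and $x_{uv}\ge0$, and does not define a facet. In general, moving a part with two teeth into the exterior preserves the right-hand side and increases no coefficient.

(ii) *A two-edge-connected exterior.* Let the handle consist of the triangles $h_1h_2h_3$ and $h_3h_4h_5$, with singleton parts of type 2. Let the exterior be a cycle $z_1\cdots z_5$ of nodes of type 1, and let the teeth be the edges $h_iz_i$. The handle is hypomatchable, and the hypotheses of [GMS, Thm. 7.9(a)] hold. A tight set covers the handle with three of its edges, so it cannot join $h_3$ to both $\{h_1,h_2\}$ and $\{h_4,h_5\}$. The cut around $\{h_1,h_2,z_1,z_2\}$ or the cut around $\{h_4,h_5,z_4,z_5\}$ then forces the edge $z_5z_1$. Every tight set contains this edge, so the face is not a facet. The example also contradicts the lifting lemma [GMS, Lem. 4.4], and explains the extra condition in Lemma 2.5(b).

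## 7. Concluding remarks.

The proofs above dispense with the following parts of the original argument.

- The validity of expanded inequalities, derived in [GMS, Lem. 4.2] from Chvátal's cutting plane theorem, follows from the fact that shrinking preserves feasibility.
- The node-addition results [GMS, Lem. 4.6 and Thm. 4.7], with their case analysis and the inductions built on them, are replaced by Lemma 2.2 and by ears that work for nodes of either positive type.
- The facet theorem for the connected subgraph polytope, cited in [GMS] for both kinds of partition inequality, is replaced by attaching one node last.
- The comb facet proof no longer passes through node-partition facets [GMS, Lem. 6.4]. It is the same five-step argument as the two-cover proof.

The only nonelementary result used is Tutte's theorem. It enters only in Theorem 6.1(b), where [GMS] also uses it.
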